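# Lower Bounds for Evolutionary Algorithms with Truncation and Nonconforming Mutations on Bound Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart's convergence theory for evolutionary pattern search algorithms (EPSAs) requires mutation offsets that conform to the constraint boundary. We show how little this requirement can be relaxed in evolutionary algorithms that reject infeasible points and keep the $N$ best points found. Our lower bounds concern linear objectives on boxes in $\mathbf R^n$, and they hold for every step length rule.

The first bound applies to offsets with conditionally independent coordinates, on an elongated box, when the population starts away from the optimal end. It allows any parent selection and both coordinate-wise and blending crossover. If each coordinate moves by $\pm\Delta$ with probability $p\le 2/3$, then an aspect ratio polynomial in $n$ and $N$ forces order $1/(p(1-p)^{n-1})$ trials. This is the waiting time for an offset parallel to the long edge, and it is tight up to logarithmic factors.

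The second bound applies on the unit cube. It assumes a uniformly random initial population, EPSA reproduction with uniform or stronger parent selection, no crossover other than blending, and symmetric offsets spread over $d\gg\ln^4n$ coordinates. On one linear function, no population size gains more than two percent in expectation within $\exp(cd^{1/4})$ trials. With conforming offsets, $O(n)$ trials suffice.

## 1 Introduction

Hart [10] analyzes evolutionary pattern search algorithms (EPSAs), a class of real-valued evolutionary algorithms (EAs), on problems of the form

$$\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in\Omega=\{x\in\mathbf R^n\mid l\le Ax\le u\}.\end{array}\tag{1}$$

His main result for these problems ([10], Theorem 5) assumes that the mutation offsets *conform* to $\Omega$, meaning that they include generators of the tangent cones near the best point. For bound constraints the vectors $\pm e_i$ suffice. Hart suggests that every EA will have to face the issues behind this assumption ([10], Section 6).

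The usual mutation operators change many coordinates at once and ignore the boundary. One might hope that a better step length rule, a large population or crossover would compensate. We prove lower bounds which show that, for broad classes of EAs, they do not. Our analysis has the following scope.

- **Type of Adaptivity**: The step length may change in every trial and may be chosen with complete knowledge of the problem.
- **Population**: The EA keeps the $N$ best points that it has found. We call this *truncation*.
- **Objective Function**: The objectives are linear and the domains are boxes. Conforming offsets solve these problems quickly.
- **Approximations**: The bounds concern the exact stochastic process in finite dimension.

There are two main results. Theorem 1 treats offsets with conditionally independent coordinates on an elongated box. It bounds the running time from below in terms of how concentrated the offset is in the directions across the long edge. The bound is tight up to logarithmic factors for coordinate-wise mutation. For Gaussian mutation with a bounded condition number, it gives the exact exponent of the aspect ratio.

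The box in Theorem 1 must grow with $N$. Theorem 2 works on the unit cube, under further assumptions on selection, crossover and mutation, and there the population size enters only through $\ln N$. This gives a single lower bound for all population sizes.

Section 2 defines the algorithms and reviews earlier work. Section 3 treats the elongated box, and it also covers arbitrary finite patterns and shows that truncation cannot simply be dropped. Section 4 treats the unit cube.

## 2 Evolutionary Algorithms with Truncation

Figure 1 defines the algorithms that we consider. Populations are multisets, and ties are broken arbitrarily. One pass through the inner loop is a *trial*. The base point $z$ and the distribution of the offset $s$ may depend on the entire history, on $f$ and on $\Omega$.

```
Select an initial population X_0 of N points in Ω
Repeat t = 0, 1, ...
    Y = ∅
    For i = 1 : M
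        Form a base point z from X_t     (selection and crossover)
        Draw an offset s                 (s = 0 if there is no mutation)
        If (z + s ∈ Ω) add z + s to Y
        Else, optionally, add z to Y if z ∈ Ω
    X_{t+1} = the N best points of X_t ∪ Y
```

Figure 1: **Pseudo Code for EAs with Truncation**

An EPSA whose **compose** function is truncation has this form. It uses $M=N$, and it keeps $z$ when the mutation is infeasible. Evolution strategies (ESs) with plus-selection that discard infeasible points also have this form.

We write $b_t$ and $w_t$ for the best and worst values of $f$ on $X_t$. Both are nonincreasing. We say that crossover is *blending* if $z$ always lies in the convex hull of $X_t$, which includes the case of no crossover.

### 2.1 Convergence Theory

Conforming patterns for problem (1) are due to Lewis and Torczon [15]. Asymptotic convergence can be obtained without them by using asymptotically dense directions, both for direct search [2] and for ESs [5]. These results do not say what the substitution costs.

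It has long been observed that ESs can stall near constraints [18]. Arnold and Brauer [1] and Chotard, Auger and Hansen [3] study single-parent ESs with one linear constraint, and Glasmachers [8] gives examples of premature convergence for the (1+1)-ES. These failures concern particular step length rules. Jägersküpper [12] allows arbitrary rules for isotropic sampling and obtains lower bounds that are linear in $n$.

On bit strings, Sudholt [19] and Witt [20] prove lower bounds containing the factor $1/(p(1-p)^n)$ for EAs without crossover that must hit the optimum exactly. These are the closest analogues of Corollary 1(b). In our setting the target has an interior, steps may be arbitrarily short and crossover is allowed. Our practice of restricting only the symmetry of mutation and the survival rule follows the black-box models of Lehre and Witt [14] and Doerr and Lengler [7].

Our benchmark is the following upper bound, whose proof is a standard multiplicative drift argument [6].

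**Proposition 1** *Let $f(x)=c^Tx$ with $c\ge0$, and let $\Omega=\prod_i[0,u_i]$ with $u_i\le L$. Let $0<\epsilon\le L\|c\|_1$ and $J=\lceil\log_2(2L\|c\|_1/\epsilon)\rceil$. Take $N=M=1$, and mutate the current point by $s=\Delta\bar s$. Here $\Delta$ is uniform on $\{L2^{-1},\dots,L2^{-J}\}$, $\bar s$ is independent of $\Delta$, and $P(\bar s=-e_i)\ge\nu$ for all $i$. Then $P(b_T\le\epsilon)\ge1/2$ for $T\ge4J^2/\nu$.*

**Proof.** Suppose that the current point has $f(x)>\epsilon$. The coordinates with $x_i<L2^{-J}$ contribute at most $\epsilon/2$ to $f(x)$. For each other coordinate, some step length lies in $[x_i/2,x_i]$. The expected decrease is therefore at least $\nu f(x)/(4J)$. Hence $E[b_T;\,b_T>\epsilon]\le L\|c\|_1e^{-\nu T/(4J)}$, and $P(b_T>\epsilon)\le2^{J-1}e^{-J}\le1/2$. ■

For the conforming pattern $\{\pm e_i\}$ this gives $8nJ^2$ trials.

## 3 Analysis on an Elongated Box

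For $n\ge2$ and $L\ge1$, consider

$$\begin{array}{ll}\min & f(x)=x_1/L+x_2+\dots+x_n\\ \text{subject to} & x\in\Omega=[0,L]\times[0,1]^{n-1}.\end{array}\tag{2}$$

This is a version of Rechenberg's corridor [17] in which the objective also pushes the search toward an edge. Note that $0\le f\le n$ on $\Omega$.

Throughout this section $0<\epsilon\le1/4$, and **every initial point satisfies $x_1\ge2\epsilon L$**. Let $\tau$ be the first trial that adds a point with $f\le\epsilon$ to $Y$.

### 3.1 Overview

**Assumption 1** *In each trial $j$,*

1. *the base point satisfies $z_1\ge\min_{x\in X_t}x_1$;*
2. *the coordinates $s_2,\dots,s_n$ are independent given some $\sigma$-field $\mathcal F_j$ that determines the history before the trial, $z$ and $s_1$.*

The first condition holds for every parent selection rule with coordinate-wise or blending crossover. For $\alpha>0$ define

$$q_j(\alpha)=\mathbf 1\{s_1\ne0\}\prod_{i=2}^n\ \sup_{u\in\mathbf R}P\big(u\le s_i\le u+\alpha|s_1|\ \big|\ \mathcal F_j\big).$$

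If $s_2,\dots,s_n$ are conditionally symmetric and unimodal, then $Eq_j(\alpha)$ is the probability that $s_1\neq0$ and $\max_{i\ge2}|s_i|\le\alpha|s_1|/2$. This is the probability that the offset nearly conforms to the long edge.

**Theorem 1** *If Assumption 1 holds on problem (2), then for all $\alpha>0$ and all $T$,*

$$P(\tau\le T)\le\frac{Nn^3}{\alpha\epsilon L}+3\sum_{j=1}^TEq_j(\alpha).$$

The first term does not depend on $T$. When it is small, the EA must wait until the second term has grown.

In the following corollary, the parameters $\Delta$, $I$, $\sigma$ and $\Sigma$ may be chosen in any way before each offset is drawn, and any trial may skip mutation.

**Corollary 1** *Suppose that Assumption 1.1 holds, that $\epsilon L>4Nn^3$ and that $P(\tau\le T)\ge1/2$.*

*(a) If mutation moves the coordinates in a set $I$ with $|I|\ge d$ by $\pm\Delta$, with independent fair signs, then $T\ge2^{d-1}/12$.*

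*(b) If mutation independently moves each coordinate by $\Delta$ or $-\Delta$, with probability $p/2$ each, and $0<p\le2/3$, then*

$$T\ge\frac1{12\,p(1-p)^{n-1}}.$$

*(c) If the offset is a centered Gaussian whose covariance $\Sigma$ has eigenvalues in $[\sigma^2,\kappa^2\sigma^2]$, then*

$$T\ge\frac1{12}\left(\frac{\epsilon L}{4N\kappa n^{7/2}}\right)^{n-1}.$$

Proposition 1 with $\nu=p(1-p)^{n-1}/2$ matches (b) within a factor $O(\ln^2(nL/\epsilon))$. That proposition uses one individual and counts only the conforming offsets. Thus all the other offsets, the population and crossover together save at most this factor.

The exponent of $L$ in (c) is also exact. An isotropic Gaussian with $\sigma=L$ that is centered in $\Omega$ has density at least $(2\pi eL^2)^{-n/2}$ on $\Omega$. The target set has volume $L\epsilon^n/n!$, so $O(L^{n-1})$ trials suffice for fixed $n$ and $\epsilon$.

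### 3.2 Lower Bound Proofs

Under truncation, the sum of the objective values in the population can fall by at most $Nn$. The following lemma lets us charge movement along the edge to this sum.

**Lemma 1** *Let $y_1$, $v$ and $\rho>0$ be fixed, and let $y_2,\dots,y_n$ be independent. Put $Q_i=\sup_uP(u\le y_i\le u+\rho)$. Let $\mathcal A$ be the event that $y\in\Omega$ and $f(y)\le v$, and let $D=(v-f(y))\mathbf 1_{\mathcal A}$. There is an event $\mathcal B$ such that*

$$P(\mathcal B)\le3\prod_{i=2}^nQ_i\qquad\text{and}\qquad\rho\,P(\mathcal A\setminus\mathcal B)\le n^2ED.$$

**Proof.** Let $F_i(u)=P(0\le y_i\le u)$. Let $\mathcal B$ be the event that $y_i\ge0$ and $F_i(y_i)\le\frac n{n-1}Q_i$ for all $i\ge2$. For every $r\ge0$ we have $P(y_i\ge0,\,F_i(y_i)\le r)\le r$. The first claim follows from independence and $(\frac n{n-1})^{n-1}<3$.

The event $\mathcal A\setminus\mathcal B$ is the union over $i\ge2$ of

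$$\mathcal A^i=\mathcal A\cap\Big\{F_i(y_i)>\tfrac n{n-1}Q_i\Big\}.$$

Fix $i$ and condition on the other coordinates. If $\mathcal A^i$ is still possible, then $\mathcal A$ has the form $\{0\le y_i\le h\}$, where $F_i(h)>\frac n{n-1}Q_i$. On this event $D\ge h-y_i$. Moreover,

$$P(0\le y_i<h-\rho)\ge F_i(h)-Q_i\ge F_i(h)/n.$$

So the conditional mean of $D$ is at least $\rho F_i(h)/n$, while the conditional probability of $\mathcal A^i$ is at most $F_i(h)$. Averaging gives $\rho P(\mathcal A^i)\le nED$, and summing over $i$ proves the second claim. ■

**Proof.[Theorem 1]** Call a point *recorded* if it belongs to $X_0$ or has been added to $Y$. By induction, $X_t$ carries the $N$ smallest values recorded before iteration $t$.

Let $y^j=z^j+s^j$ be the mutated point in trial $j$, and let $v_j$ be the $N$-th smallest value recorded before that trial. Define $\mathcal A_j$ and $D_j$ from $y^j$ and $v_j$ as in Lemma 1. The sum of the $N$ smallest recorded values lies in $[0,Nn]$, and it falls by at least $D_j$ in trial $j$. Thus $\sum_jD_j\le Nn$.

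If $\mathcal A_j$ fails, then $y^j$ never enters the population. By Assumption 1.1 and induction, all base points up to trial $j$ have first coordinate at least

$$2\epsilon L-\sum_{i\le j}|s_1^i|\mathbf 1_{\mathcal A_i},$$

and so does every $y^i$ with $i\le j$ for which $\mathcal A_i$ holds.

The point added in trial $\tau$ has first coordinate at most $\epsilon L$. It is either $z^\tau$ or $y^\tau$. In the second case $\mathcal A_\tau$ holds, because all earlier recorded values exceed $\epsilon$. Hence $\tau\le T$ implies

$$\sum_{j\le T}|s_1^j|\mathbf 1_{\mathcal A_j}\ge\epsilon L.\tag{3}$$

When $s_1^j\ne0$, apply Lemma 1 conditionally on $\mathcal F_j$ with $\rho=\alpha|s_1^j|$ to obtain an event $\mathcal B_j$. Otherwise let $\mathcal B_j$ be empty. Then $P(\mathcal B_j)\le3Eq_j(\alpha)$ and

$$E\sum_{j\le T}|s_1^j|\mathbf 1_{\mathcal A_j\setminus\mathcal B_j}\le\frac{n^2}\alpha E\sum_jD_j\le\frac{Nn^3}\alpha .$$

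If (3) holds, then either some $\mathcal B_j$ occurs or the sum on the left is at least $\epsilon L$. A union bound and Markov's inequality complete the proof. ■

**Proof.[Corollary 1]** Take $\alpha=4Nn^3/(\epsilon L)<1$. If $Eq_j(\alpha)\le q$ for all $j$, then Theorem 1 gives $T\ge1/(12q)$. We include the parameters of the trial in $\mathcal F_j$.

In (a) and (b), an interval of length $\alpha\Delta$ contains at most one of $-\Delta,0,\Delta$. So we may take $q=2^{-(d-1)}$ in (a). Since $p/2\le1-p$, we may take $q=p(1-p)^{n-1}$ in (b).

In (c), generate the offset as $s=s'+\sigma\xi$, where $\xi$ is a standard Gaussian vector and $s'$ is an independent centered Gaussian with covariance $\Sigma-\sigma^2\mathrm{Id}$. Include $s'$ and $\xi_1$ in $\mathcal F_j$. Then Assumption 1.2 holds, and $q_j(\alpha)\le(\alpha|s_1|/\sigma)^{n-1}$. The $r$-th absolute moment of a standard Gaussian is at most $r^{r/2}$ for $r\geq1$, so we may take $q=(\alpha\kappa\sqrt n)^{n-1}$. ■

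### 3.3 Arbitrary Finite Patterns

Theorem 1 may say nothing about a small pattern with dependent coordinates, such as a rotated positive basis. For blending crossover, a deterministic argument covers these patterns.

Define the *gain* of a trial to be $g=\max\{0,-f(s)\}$ if $z+s\in\Omega$, and $g=0$ otherwise. Let $\Gamma_t$ be the largest gain in iteration $t$.

**Lemma 2** *For any linear $f$ and blending crossover, $\sum_{u<t}\Gamma_u\le N(w_0-b_t)$.*

**Proof.** Every base point in iteration $u$ has value at most $w_u$. If $\Gamma_u>0$, then $Y$ contains a point of value at most $w_u-\Gamma_u$. So the sum of the values in the population falls by at least $\Gamma_u$. ■

**Proposition 2** *Let $\alpha>0$, and let $\mathcal S$ be a finite set of vectors that satisfy $\max_{i\ge2}|s_i|\ge\alpha|s_1|$. Suppose that $\epsilon L>24Nn|\mathcal S|/\alpha$. There are $c_i\in[1/2,1]$ for which the following holds with $f(x)=x_1/L+\sum_{i\ge2}c_ix_i$ in problem (2). If crossover is blending and every offset is a multiple of a vector in $\mathcal S$, then $b_t>\epsilon$ for all $t$.*

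**Proof.** Let $K=8|\mathcal S|/\alpha$, and draw the $c_i$ independently and uniformly. For $s\in\mathcal S$ with $s_1\ne0$, the density of $f(s)$ is at most $2/(\alpha|s_1|)$. Hence $P(K|f(s)|<|s_1|)\le1/(2|\mathcal S|)$. We can therefore fix the $c_i$ so that $|s_1|\le K|f(s)|$ for every offset.

Let $\phi(x)=x_1+Kf(x)$. A feasible mutation has $\phi(s)\ge-2Kg$. By Lemma 2, the minimum of $\phi$ over the population stays at least $2\epsilon L-2KNn$. Since $f\le n$, every member of the population has $x_1\ge2\epsilon L-3KNn>\epsilon L$. ■

### 3.4 The Role of Truncation

Hart requires only that **compose** retain the best point. The next example shows that Theorem 1 fails under this weaker requirement. Like the algorithms in Figure 1, it is allowed to use knowledge of the problem.

**Proposition 3** *Suppose that $X_{t+1}$ may be any two points of $X_t\cup Y$ that include the best one, and that both initial points equal the center $x^0$ of $\Omega$. Let $T=\lceil512n^4L^2\epsilon^{-2}\ln(4n)\rceil$. Some EA with offsets uniform on $\{\pm\Delta\}^n$ has $P(\tau\le T)\ge1/2$ on problem (2).*

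**Proof.** Put $\delta=\epsilon/n$, $\Delta=2nL(1-\delta)/T\le\delta/4$ and $\theta_i=x_i^0/(nL)\le1/(2n)$. Keep the best point and one other point, and mutate the latter once per iteration. Move it to a feasible offspring with probability $\frac12\prod_i(1-\theta_is_i/\Delta)$, which is less than one.

Ignore the constraints for the moment. The mean displacement per trial is $-(1-\delta)x^0/T$, so the mean path is the segment from $x^0$ to $\delta x^0$. This segment stays at distance at least $\delta/2$ from the boundary. By the maximal form of Azuma's inequality, the probability that some coordinate ever deviates from its mean by $\delta/4$ is at most

$$2n\exp\big(-\delta^2/(128T\Delta^2)\big)\le1/2.$$

Outside this event no trial is infeasible, and the final value is at most $n\delta/2+n\delta/4<\epsilon$. ■

## 4 Analysis on the Unit Cube

Section 3 leaves open whether a population that is large compared with the aspect ratio can replace conforming offsets. We now take $\Omega=[0,1]^n$ and allow any population size.

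### 4.1 Overview

We call a random offset *$d$-dense* if it has the following two properties. First, its distribution is invariant under permutations and sign changes of the coordinates. Second, for each integer $k\ge1$, with probability at least $1-2^{-k}$,

$$\sum_{i\in I}s_i^2\le\frac kd\|s\|_2^2\quad\text{for all }I\text{ with }|I|\le k.\tag{4}$$

Condition (4) is trivial for $k\ge d$. The zero offset is $d$-dense, and mixtures of $d$-dense offsets are $d$-dense. The main examples are as follows.

- Moving $d$ uniformly chosen coordinates by $\pm\Delta$, with independent fair signs, is $d$-dense.
- The mutation in Corollary 1(b) is $(pn/8)$-dense. It moves fewer than $pn/2$ coordinates with probability at most $e^{-pn/8}$.
- Every isotropic offset is $n/(9h)$-dense, where $h=\lceil\ln2n\rceil$. To see this, let $U$ be the share of $\|s\|_2^2$ carried by $k$ fixed coordinates, and let $r=kh$. Then $EU^r=\prod_{i=0}^{r-1}\frac{k+2i}{n+2i}\le(3r/n)^r$. So $P(U>9r/n)\le3^{-r}\le(2n)^{-k}$, and there are at most $n^k$ sets of $k$ coordinates.

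**Assumption 2** *The initial points are independent and uniform on $\Omega$, and crossover is blending. Given the history and the base point, each offset is $d$-dense.*

**Assumption 3** *There is a constant $\pi\in(0,1]$ such that*

1. *$M=N$, and $z$ is added to $Y$ whenever $z+s$ is infeasible;*
2. *given the history before a trial, $P(f(z)\le v)\ge\pi\,|\{x\in X_t\mid f(x)\le v\}|/N$ for all $v$.*

Assumption 3.1 describes reproduction in an EPSA. Suppose that crossover is applied with probability $\chi<1$, and that parents are drawn independently, either uniformly or by tournaments. Then Assumption 3.2 holds with $\pi=1-\chi$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $2\le n\le T$, $0<d\le n$ and $W\ge1$. There is a function $f(x)=c^Tx$, with $c>0$ and $\|c\|_1=1$, such that*

$$Eb_t\ge\frac12-\frac{CW\ln T}{\sqrt d}\qquad\text{whenever }Mt\le T,$$

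*for every EA in Figure 1 that has $N\le T$ and satisfies Assumption 2 and one of these conditions:*

*(a) $N\le W$;*

*(b) Assumption 3 holds and $\ln(2N)\le\pi W$.*

The minimum of this function is $0$, and its mean over the cube is $1/2$. Taking $W=\ln(2T)/\pi$ in (b) gives a bound for all population sizes that fit in the budget.

**Corollary 2** *For each $\pi$ there is $c_\pi>0$ such that the following holds if $d\le n$ and $2\le n\le T\le\exp(c_\pi d^{1/4})$. On one function as in Theorem 2, every EA with $N\le T$ that satisfies Assumptions 2 and 3 has $Eb_t\ge0.49$ whenever $Nt\le T$.*

For isotropic mutation in high dimension, the budget in this corollary is $\exp(c(n/\ln n)^{1/4})$ for some $c>0$. By Proposition 1, one individual with the pattern $\{\pm e_i\}$ reaches any fixed accuracy on the same function in $O(n)$ trials, with probability at least $1/2$.

### 4.2 Lower Bound Proofs

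We give a large weight to a few coordinates, which together account for little of the objective. A dense mutation that moves the other coordinates is likely to cause a much larger gain in these few. Selection soon spreads that gain through the population, so the few coordinates are used up before the others have moved far.

Let $k=\lceil2\log_2T\rceil$. If $400k^2>d$, then Theorem 2 is trivial for large $C$, so assume that $400k^2\le d$. Define

$$m=\lceil400k^2n/d\rceil,\qquad\beta=m/n,\qquad\gamma=80000\,W,\qquad\omega=\gamma/\sqrt\beta .$$

Then $m\le n$, $\omega\ge1$ and $400k^2/d\le\beta\le401k^2/d$. Let

$$\ell(x)=\frac1n\sum_{i=1}^nx_i,\qquad f(x)=\frac1n\Big(\omega\sum_{i\le m}x_i+\sum_{i>m}x_i\Big).$$

We normalize $f$ at the end. On the cube, $\ell\le f\le\ell+\eta$, where $\eta=(\omega-1)\beta\le\gamma\sqrt\beta$.

The gain $g$ of a trial is defined as in Section 3.3. The *advance* $a$ is defined in the same way, with $\ell$ in place of $f$.

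**Lemma 3** *Let $z\in\Omega$ be fixed and let $s$ be $d$-dense. There is an event $\mathcal B$ with $P(\mathcal B)\le4/T^2$ such that $a'=a\mathbf 1_{\mathcal B^c}$ satisfies*

$$P(a'>r)\le21\,P(g>\gamma r/32)\qquad\text{for all }r\ge0.$$

**Proof.** Let $I$ be the set of indices for which at least one of $z_i\pm|s_i|$ lies outside $[0,1]$. Call the magnitudes $(|s_i|)$ *regular* if $|I|\le k$, condition (4) holds, and $\sum_{i\le m}s_i^2\ge\beta\|s\|_2^2/2$. Let $\mathcal B$ be the event that $z+s$ is feasible and either the magnitudes are not regular or $na>4\sqrt k\,\|s\|_2$.

We first bound the probability of a feasible offset with irregular magnitudes. Given the magnitudes, $z+s$ is feasible with probability at most $2^{-|I|}$. So feasible offsets with $|I|>k$ contribute at most $2^{-k}$. Failure of (4) contributes at most $2^{-k}$.

Now condition on a nonzero multiset of magnitudes that satisfies (4). The numbers $ds_i^2/(k\|s\|_2^2)$, $i\le m$, lie in $[0,1]$ and form a sample without replacement. Their sum has mean $\beta d/k\ge400k$. Chernoff's bound remains valid for such samples ([11], Theorem 4), so the sum is below half its mean with probability at most $e^{-50k}$.

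For the rest of the argument, condition on nonzero regular magnitudes and on feasibility. Measure $a$, $g$ and $r$ in units of $\|s\|_2$. The signs on $I$ are determined, and the other signs are independent and fair. By (4) and the Cauchy–Schwarz inequality,

$$\sum_{i\in I}|s_i|\le k/\sqrt d\le\sqrt\beta/20\le1.$$

Hoeffding's inequality for the free signs gives

$$P(na>4\sqrt u)\le e^{-9u/2}\le e^{-3u}\qquad\text{for all integers }u\ge0.\tag{5}$$

Taking $u=k$ shows that, unconditionally, $P(\mathcal B)\le2\cdot2^{-k}+e^{-50k}+e^{-3k}\le4/T^2$.

We next bound the tail of the gain from below, using a grouping argument as in Montgomery-Smith [16]. We have $-nf(s)\ge Z-\gamma/20$, where $Z$ is the contribution of the free signs. The variance of $Z$ is at least $\omega^2(\beta/2-k/d)\ge\gamma^2/4$. Each of its terms has variance at most $\omega^2k/d\le\gamma^2/(400k)$.

Let $1\le u\le k$. Form $u-1$ groups of terms, closing each group as soon as its variance reaches $\gamma^2/(8u)$. Each of these has variance at most $\gamma^2/(4u)$, so the remaining terms form a last group with variance at least $\gamma^2/(8u)$.

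The sum $V$ over a group is symmetric and satisfies $EV^4\le3(EV^2)^2$. By the Paley–Zygmund inequality, $V$ is at least half its standard deviation with probability at least $3/32>e^{-3}$. If this happens in every group, then $Z\ge\gamma\sqrt{u/32}$. Since $1/\sqrt{32}-1/20>1/8$,

$$P(ng>\gamma\sqrt u/8)\ge e^{-3u}.\tag{6}$$

If $nr\ge4\sqrt k$, then $a'>r$ is impossible. Otherwise choose $u\in\{1,\dots,k\}$ with $4\sqrt{u-1}\le nr<4\sqrt u$. By (5) and (6),

$$P(a'>r)\le e^{-3(u-1)}\le e^3P(g>\gamma r/32).$$

Finally, $e^3<21$, and $a'=0$ when the offset is zero, infeasible or irregular. Removing the conditioning proves the lemma. ■

The next lemma passes from one trial to the maximum over many trials. Its proof is the standard comparison of maxima from decoupling theory [4].

**Lemma 4** *For any fixed range of trials, $E\max_ja_j'\le(704/\gamma)\,E\max_jg_j$.*

**Proof.** Fix $r$. Let $\mathcal G_j=\{g_j>\gamma r/32\}$, and let $\mathcal H_j$ be the event that no earlier $\mathcal G_i$ in the range occurs. Lemma 3, applied conditionally on the history and the base point, gives

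$$P(\{a_j'>r\}\cap\mathcal H_j)\le21\,P(\mathcal G_j\cap\mathcal H_j).$$

The events $\mathcal G_j\cap\mathcal H_j$ partition $\bigcup_j\mathcal G_j$. If no $\mathcal G_j$ occurs, then every $\mathcal H_j$ occurs. Hence $P(\max_ja_j'>r)\le22\,P(\bigcup_j\mathcal G_j)$. Integrating over $r$ proves the lemma. ■

The population size enters case (b) through the takeover time [9].

**Lemma 5** *Suppose that Assumptions 2 and 3 hold, and let $G=2\lceil2/\pi\rceil\lceil\log_22N\rceil$. Then $E(w_u-b_u)\le2E(w_u-w_{u+G})$ for all $u$.*

**Proof.** Condition on the history before iteration $u$, and call a point *good* if its value is at most $b_u$. The number of good points in the population is at least one and never decreases.

Suppose that this number is at least $h$. Then the base point of a trial is good with conditional probability at least $\pi h/N$. Given the base point, $f(s)\le0$ with probability at least $1/2$. When both events occur, the trial adds a good point to $Y$ whether or not $z+s$ is feasible.

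In a round of $\lceil2/\pi\rceil$ iterations, the number of good points added therefore dominates a binomial variable with mean at least $h$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [13]. So with conditional probability at least $1/2$, a round doubles the number of good points or fills the population with them.

With probability at least $1/2$, this happens in at least half of $2\lceil\log_22N\rceil$ rounds, and then $w_{u+G}\le b_u$. Since $w_{u+G}\le w_u$ always holds, the claim follows. ■

**Proof.[Theorem 2]** Let $R'$ be the sum, over the iterations $u<t$, of the largest $a_j'$ in iteration $u$. We first show that

$$ER'\le\tfrac12E(w_0-b_t).\tag{7}$$

In case (a), apply Lemma 4 to each iteration and then use Lemma 2. This gives $ER'\le(704N/\gamma)E(w_0-b_t)$, which implies (7).

In case (b) we have $G\le18W$, and we may assume that $t\ge1$. Let $K=\lceil t/G\rceil$ and $t_i=\min\{iG,t\}$. For $0\le i<K$, let $H_i$ be the largest gain in iterations $t_i,\dots,t_{i+1}-1$. In these iterations, base points have value at most $w_{t_i}$, and feasible mutated points have value at least $b_{t_{i+1}}$. Hence

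$$\sum_{i=0}^{K-1}H_i\le\sum_{i=0}^{K-1}(w_{t_i}-b_{t_{i+1}})=(w_0-b_t)+\sum_{i=1}^{K-1}(w_{t_i}-b_{t_i}).$$

In the last sum, apply Lemma 5 to the terms with $i\le K-2$, and bound the term with $i=K-1$ by $w_{t_{K-1}}-b_t$. The result telescopes, giving $E\sum_iH_i\le3E(w_0-b_t)$. Each block contains at most $G$ iterations, so Lemma 4 gives

$$ER'\le\frac{704\,G}{\gamma}\cdot3E(w_0-b_t).$$

This implies (7), because $704\cdot18\cdot3<40000$.

Let $\ell^-$ and $\ell^+$ be the smallest and largest values of $\ell$ on $X_0$, and let

$$R=\max\Big\{0,\ \ell^--\min_{x\in X_t}\ell(x)\Big\}\le1.$$

Crossover is blending, so each iteration lowers the minimum of $\ell$ over the population by at most its largest advance. Thus $R\le R'$ unless the event of Lemma 3 occurs in some trial. There are at most $T$ trials, so $ER\le ER'+4/T$.

We also have $w_0\le\ell^++\eta$ and $b_t\ge\ell^--R$. Substituting these in (7) and rearranging gives

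$$ER\le E(\ell^+-\ell^-)+\eta+8/T.$$

At a uniform point, $\ell-1/2$ is sub-Gaussian with variance proxy $1/(4n)$. So $E\ell^+\le1/2+\zeta$ and $E\ell^-\ge1/2-\zeta$, where $\zeta=\sqrt{\ln N/(2n)}$. It follows that

$$Eb_t\ge\tfrac12-3\zeta-\eta-8/T.$$

The coefficients of $f$ sum to $1+\eta$. Dividing $f$ by this number lowers the bound by at most $\eta$. Since $N\le T$ and $d\le n\le T$, each of $\zeta$, $\eta$ and $1/T$ is $O(W\ln T/\sqrt d)$. ■

## 5 Discussion

For EAs with truncation, these results confirm Hart's expectation that mutation must reflect the constraint boundary, within the classes of offsets that we treat. On problem (2), coordinate-wise mutation is only as fast as its conforming offsets, up to logarithmic factors. With blending crossover, a finite pattern that lacks the edge direction can fail outright. On the unit cube, dense offsets remain slow for every population size under Assumptions 2 and 3.

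The bounds have limits. Proposition 3 shows that retaining only the best point does not force the slowdown of Theorem 1. Corollary 1(c) does not restrict covariance adaptation once $\kappa$ may be comparable to $L$. Theorem 2 excludes coordinate-wise crossover, which is itself aligned with the box, and its constants are large.

Two questions remain open. We do not know whether the exponent $1/4$ in Corollary 2 is optimal. We also do not know whether the dependence on $\ln N$ survives when an infeasible mutation returns nothing. An EPSA returns a copy of the base point, so a good point near many faces still spreads through the population. Without these copies, points far from the boundary reproduce faster, and we have only case (a) of Theorem 2.

## References

[1] Arnold, D. V., and D. Brauer (2008). On the behaviour of the (1+1)-ES for a simple constrained problem, in *Parallel Problem Solving from Nature X*, pp. 1–10.

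[2] Audet, C., and J. E. Dennis Jr. (2006). Mesh adaptive direct search algorithms for constrained optimization, *SIAM J Optimization*, *17*(1), 188–217.

[3] Chotard, A., A. Auger, and N. Hansen (2015). Markov chain analysis of cumulative step-size adaptation on a linear constrained problem, *Evolutionary Computation*, *23*(4), 611–640.

[4] de la Peña, V. H., and E. Giné (1999). *Decoupling: From Dependence to Independence*, Springer.

[5] Diouane, Y., S. Gratton, and L. N. Vicente (2015). Globally convergent evolution strategies for constrained optimization, *Computational Optimization and Applications*, *62*, 323–346.

[6] Doerr, B., D. Johannsen, and C. Winzen (2012). Multiplicative drift analysis, *Algorithmica*, *64*, 673–697.

[7] Doerr, C., and J. Lengler (2017). Introducing elitist black-box models: When does elitist behavior weaken the performance of evolutionary algorithms?, *Evolutionary Computation*, *25*(4), 587–606.

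[8] Glasmachers, T. (2020). Global convergence of the (1+1) evolution strategy to a critical point, *Evolutionary Computation*, *28*(1), 27–53.

[9] Goldberg, D. E., and K. Deb (1991). A comparative analysis of selection schemes used in genetic algorithms, in *Foundations of Genetic Algorithms*, pp. 69–93.

[10] Hart, W. E. (2000). Evolutionary pattern search algorithms for unconstrained and linearly constrained optimization, *Tech. Rep. SAND2000-1395J*, Sandia National Laboratories.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *J American Statistical Association*, *58*, 13–30.

[12] Jägersküpper, J. (2008). Lower bounds for randomized direct search with isotropic sampling, *Operations Research Letters*, *36*(3), 327–332.

[13] Kaas, R., and J. M. Buhrman (1980). Mean, median and mode in binomial distributions, *Statistica Neerlandica*, *34*(1), 13–18.

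[14] Lehre, P. K., and C. Witt (2012). Black-box search by unbiased variation, *Algorithmica*, *64*, 623–642.

[15] Lewis, R. M., and V. Torczon (2000). Pattern search methods for linearly constrained minimization, *SIAM J Optimization*, *10*(3), 917–941.

[16] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums, *Proc American Mathematical Society*, *109*, 517–522.

[17] Rechenberg, I. (1973). *Evolutionsstrategie*, Frommann-Holzboog, Stuttgart.

[18] Schwefel, H.-P. (1995). *Evolution and Optimum Seeking*, Wiley, New York.

[19] Sudholt, D. (2013). A new method for lower bounds on the running time of evolutionary algorithms, *IEEE Trans Evolutionary Computation*, *17*(3), 418–435.

[20] Witt, C. (2013). Tight bounds on the optimization time of a randomized search heuristic on linear functions, *Combinatorics, Probability and Computing*, *22*(2), 294–318.
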